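\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\safe}{\mathrm{safe}}
\newcommand{\tie}{\mathrm{tie}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\Net}{\mathrm{Net}}

\title{A Quantitative Gibbard--Satterthwaite Theorem for Finite Sets of Anonymous, Neutral, Monotonic Voting Methods with Rare Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holliday and Pacuit proposed to deter strategic voting by telling voters only that the election will be decided by some method from a set $S$. A misreport is a \textit{safe} manipulation if it benefits the voter under some method in $S$ and leaves her at least as well off under all of them. They suggested that no set of reasonable methods eliminates safe manipulation, and they called for an asymptotic analysis. We prove that for $n\geq 3$ candidates, every nonempty finite set of anonymous, neutral, monotonic methods with rare ties is safely manipulable on at least a $\kappa_n/\sqrt m$ fraction of the profiles with $m$ voters, once $m$ is large. The constant $\kappa_n>0$ depends only on $n$. The order $1/\sqrt m$ is optimal, and if any one of the four assumptions on the methods is dropped, safe manipulation can be eliminated entirely. The bound persists when one adds any number of scoring rules, anonymous elimination methods such as Hare, Coombs, and Baldwin, and anonymous refinements of Split Cycle. Thus, for a fixed number of candidates and a large electorate, uncertainty among these methods reduces safe manipulation by at most a constant factor compared with announcing the Borda count.
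\end{abstract}

\section{Introduction}\label{Intro}

According to the Gibbard--Satterthwaite theorem \cite{Gibbard,Satterthwaite}, a resolute voting method with at least three possible winners is either dictatorial or manipulable. Related theorems apply to methods that allow ties \cite{Barbera,Kelly,DS}. Quantitative versions \cite{FKKN,IKM,MR} add that, for a resolute method far from being dictatorial or two-valued, the fraction of manipulable profiles is at least inverse polynomial in the size of the election. In all of these results, the manipulator knows how the ballots will be counted.

An election designer may withhold this knowledge. Elkind and Erd\'elyi \cite{EE} studied the complexity of manipulating when the method is known only to belong to a given list. Holliday and Pacuit \cite{HP} asked whether such an \textit{uncertainty set} $S$ can remove the incentive to manipulate. They distinguished three standards that a voter might require a misreport to meet:
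\begin{enumerate}
\item \textit{Sure manipulation}: she gains under every method in $S$.
\item \textit{Safe manipulation}: she gains under some method in $S$ and does at least as well under the rest.
\item \textit{Expected manipulation}: a gain is more probable than a loss.
\end{enumerate}
They proved that with three candidates, the pair $\{\texttt{Borda},\texttt{Baldwin}\}$ eliminates sure manipulation. For safe manipulation, their computer searches found reductions, but they judged it unlikely that a set of reasonable methods could eliminate it \cite[Sec.~4]{HP}. They left `reasonable' informal, and they closed by asking for general possibility or impossibility theorems and for an asymptotic analysis.

The Gibbard--Satterthwaite theorem does not settle the matter, because one method in $S$ can punish the misreports that another rewards. This can happen at every profile. For each candidate $x$, take the method that elects the Condorcet winner if there is one and elects $x$ otherwise. Each of these methods is anonymous, monotonic, resolute, and manipulable. Yet no voter can ever safely manipulate the set of them (Proposition \ref{Independence}). An impossibility theorem for sets must therefore explain why reasonable methods cannot protect one another in this way, however many of them there are.

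We prove such a theorem, taking `reasonable' to mean anonymous, neutral, monotonic, and tied on a vanishing fraction of profiles. Fix $n\geq 3$ candidates, and let $S$ be any nonempty finite set of such methods. We show that for all large $m$, a uniformly random profile with $m$ voters admits a safe manipulation with probability at least $\kappa_n/\sqrt m$, where $\kappa_n>0$ does not depend on $S$ (Theorem \ref{Main}). The Borda count alone is manipulable with probability $O(1/\sqrt m)$. So these uncertainty sets neither eliminate safe manipulation nor improve on the rate at which it vanishes under Borda. Each of the four assumptions is needed. We also extend the bound to certain infinite sets and to the familiar non-monotonic elimination methods (Theorem \ref{Extension}). The extension covers every nonempty set formed from nine of the eleven methods in \cite{HP}; the other two have frequent ties.

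Several earlier ideas enter the proofs. Our result for small electorates is in the spirit of Barber\`a's \cite{Barbera} impossibility theorem for a single positively responsive method. To control the winners at the ends of certain paths of profiles, we adapt the \textit{swap dominance} lemma of Noothigattu et al.\ \cite{Swap}. Counting manipulations along paths is a known technique for single methods \cite{XC,IKM}. The main new step concerns profiles near a Condorcet cycle, where swap dominance does not separate the candidates in the cycle. We show that on a set of such profiles with non-vanishing probability, all methods in $S$ must reject the \textit{same} member of the cycle. They are then confined to two candidates, which leaves them too little room to protect one another.

Section \ref{Prelim} gives the definitions. Section \ref{Safe} states the results on safe manipulation, and Section \ref{Expected} draws consequences for expected manipulation and probabilistic social choice. Section \ref{Conclusion} lists open questions. The two main theorems are proved in the appendices.

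\section{Preliminaries}\label{Prelim}

Fix a set $C$ of $n\geq 3$ \textit{candidates}. A \textit{ranking} of $X\subseteq C$ is a strict linear order on $X$, written from best to worst, and $L(X)$ is the set of all such rankings. An \textit{$(n,m)$-profile} $\bP$ assigns a ballot $\bP_i\in L(C)$ to each of $m$ voters. The margin $\Net_\bP(x,y)$ is the number of voters who rank $x$ above $y$ minus the number who rank $y$ above $x$. A \textit{Condorcet winner} has a positive margin over every other candidate. To \textit{raise} $x$ on a ballot is to move $x$ up while keeping the order of the other candidates.

A \textit{voting method} $f$ assigns a nonempty winning set $f(\bP)\subseteq C$ to every $(n,m)$-profile, for every $m\geq 1$. For a tiebreaking order $\ell\in L(C)$, the method $f_\ell$ elects the $\ell$-highest member of $f(\bP)$.

\begin{definition}\label{Axioms} A voting method $f$
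\begin{enumerate}
\item is \textit{anonymous} if permuting the voters never changes the winning set;
\item is \textit{neutral} if $f(\sigma\bP)=\sigma f(\bP)$ for every permutation $\sigma$ of $C$;
\item is \textit{monotonic} if a unique winner who is raised on a ballot remains the unique winner;
\item has \textit{rare ties} if $\tie_m(f)\to 0$ as $m\to\infty$, where $\tie_m(f)$ is the fraction of $(n,m)$-profiles with $|f(\bP)|>1$.
\end{enumerate}
\end{definition}

Our monotonicity axiom places no constraint on tied winners. Some of our other results use the following strengthening.

\begin{definition} A method $f$ is \textit{responsive} if whenever $x\in f(\bP)$ and $\bP'$ results from raising $x$ on one ballot, (i) $x\in f(\bP')\subseteq f(\bP)$, and (ii) $f(\bP')=\{x\}$ if $x$ was raised from last place to first.
\end{definition}

Condition (i) is Peleg's version of monotonicity (see \cite{SZ}), and (ii) weakens the positive responsiveness of \cite{Barbera}. A \textit{scoring vector} for $k\geq2$ candidates is a sequence $w_1\geq\dots\geq w_k$ with $w_1>w_k$. A candidate earns $w_j$ points from each ballot that ranks her $j$th, and the corresponding \textit{scoring rule} elects the candidates with the most points. All scoring rules, including \texttt{Borda} and \texttt{Plurality}, are anonymous, neutral, and responsive. So is \texttt{MaxMin}, which elects the candidates $x$ maximizing $\min_{y\neq x}\Net_\bP(x,y)$. Indeed, under these methods, raising $x$ cannot lower the score of $x$ or increase any other score, and raising $x$ from last to first strictly increases the score of $x$.

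Voters compare winning sets by weak dominance. For a ranking $r$ and nonempty $X,Y\subseteq C$, write $X>_rY$ if $X\neq Y$ and $r$ ranks every member of $X$ at least as high as every member of $Y$. Write $X\geq_rY$ if $X>_rY$ or $X=Y$.\footnote{The strict relation is that of \cite{HP}. The nonstrict relation there includes the case $X=Y$ only for singletons, whereas we count any unchanged outcome as at least as good. The difference matters only for the responsive methods in Theorem \ref{Extension}(i). In the manipulations that we find for Theorem \ref{Main} and Proposition \ref{Small}, every unchanged winning set is a singleton.}

\begin{definition}[\cite{HP}] A profile $\bP$ \textit{witnesses safe manipulability} for a set $S$ of methods if there are a voter $i$ and a profile $\bP'$, differing from $\bP$ only in $i$'s ballot, such that $f(\bP')\geq_{\bP_i}f(\bP)$ for all $f\in S$ and $f(\bP')>_{\bP_i}f(\bP)$ for some $f\in S$. Let $\safe_m(S)$ be the fraction of $(n,m)$-profiles that witness safe manipulability for $S$.
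\end{definition}

Thus $\safe_m(S)$ is the probability, under the Impartial Culture model, that some voter has a safe manipulation. It is the version of the Nitzan--Kelly index computed in \cite{HP}.

\section{Safe manipulation}\label{Safe}

When all methods in $S$ agree on a unique winner, a voter who ranks that candidate last has nothing to lose. Likewise, a voter who can make them all agree on her favorite runs no risk by doing so. This observation is familiar for single irresolute methods (cf.\ \cite{BBL}).

\begin{lemma}\label{Consensus} Suppose $f(\bP)=\{x\}$ for all $f\in S$. Let $\bP'$ result from changing one ballot from $r$ to $r'$, where $x$ is last in $r$ or first in $r'$. Then either $f(\bP')=\{x\}$ for all $f\in S$, or one of $\bP,\bP'$ witnesses safe manipulability for $S$.
\end{lemma}

\begin{proof} Suppose some winning set changes. If $x$ is last in $r$, then $X>_r\{x\}$ for every $X\neq\{x\}$, so the transition from $\bP$ to $\bP'$ is a safe manipulation. If $x$ is first in $r'$, then $\{x\}>_{r'}X$ for every $X\neq\{x\}$, so the reverse transition is one.
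\end{proof}

\subsection{Responsive methods in small electorates}

To use Lemma \ref{Consensus}, we need a profile on which the methods must agree. For responsive methods, symmetry supplies one.

\begin{example} Let $S$ be a nonempty set of anonymous, neutral, responsive methods, and consider these $(3,6)$-profiles:
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
1&2&3&4&5&6\\\hline
$a$&$a$&$a$&$b$&$c$&$c$\\
$b$&$b$&$b$&$c$&$a$&$a$\\
$c$&$c$&$c$&$a$&$b$&$b$
\end{tabular}\qquad\qquad
\begin{tabular}{c|c|c|c|c|c}
1&2&3&4&5&6\\\hline
$a$&$a$&$a$&$c$&$c$&$c$\\
$c$&$c$&$c$&$a$&$a$&$a$\\
$b$&$b$&$b$&$b$&$b$&$b$
\end{tabular}
\end{center}
If voter 3 submitted $b\,c\,a$ in the left profile, all candidates would tie by symmetry. Hence every method in $S$ elects $\{a\}$ on the left. The right profile is symmetric in $a$ and $c$, so no method in $S$ elects $\{a\}$ there. Lemma \ref{Consensus} applies to each of the four ballot changes leading from left to right. So one of them, or its reverse, is a safe manipulation.
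\end{example}

\begin{proposition}\label{Small} Let $n\geq3$ and $m=kn$ with $k\geq 2$. For every nonempty set $S$ of anonymous, neutral, responsive methods, some $(n,m)$-profile witnesses safe manipulability for $S$.
\end{proposition}

\begin{proof} Suppose not. Fix distinct $a,c\in C$ and a ranking $\pi$ of the other candidates. Call a cyclic shift of $c\,a\,\pi$ or $a\,c\,\pi$ \textit{inner} if neither $a$ nor $c$ is first or last in it. Let $\mathbf Q$ consist of $k+1$ ballots $a\,c\,\pi$, $k+1$ ballots $c\,a\,\pi$, $k-2$ ballots $\pi\,c\,a$, and $k$ copies of each inner shift of $a\,c\,\pi$.

Start from $k$ copies of each cyclic shift of $c\,a\,\pi$. By anonymity and neutrality, every method in $S$ elects $C$. Raise $a$ from last to first on one ballot $\pi\,c\,a$, and then raise $a$ above $c$ on all inner ballots. By responsiveness, every method now elects $\{a\}$. Next change the $k+1$ ballots $a\,\pi\,c$ to $a\,c\,\pi$, and one ballot $\pi\,c\,a$ to $c\,a\,\pi$. This gives $\mathbf Q$, where every method elects $\{a\}$ by Lemma \ref{Consensus}.

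Now start from $k$ copies of each cyclic shift of $a\,c\,\pi$. After we raise $c$ from last to first on one ballot $\pi\,a\,c$, every method elects $\{c\}$. Change the $k+1$ ballots $c\,\pi\,a$ to $c\,a\,\pi$, one ballot $\pi\,a\,c$ to $a\,c\,\pi$, and the other $k-2$ ballots $\pi\,a\,c$ to $\pi\,c\,a$. This also gives $\mathbf Q$, up to the order of the voters. By Lemma \ref{Consensus}, every method elects $\{c\}$ there, a contradiction.
\end{proof}

\subsection{A Gibbard--Satterthwaite theorem for sets of voting methods}

Proposition \ref{Small} starts from exactly symmetric profiles. These are a vanishing fraction of all profiles, and for many $m$ there are none. An assumption that ties are rare says nothing about them, and a manipulation found near them says little about frequency. Our main theorem, proved in Appendix \ref{AppA}, needs neither responsiveness nor a divisibility condition.

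\begin{theorem}\label{Main} For every $n\geq 3$ there is a constant $\kappa_n>0$ with the following property. If $S$ is any nonempty finite set of anonymous, neutral, monotonic voting methods with rare ties, then for all sufficiently large $m$,
\[\safe_m(S)\geq \frac{\kappa_n}{\sqrt m}.\]
\end{theorem}

The threshold on $m$ may depend on $S$, but $\kappa_n$ does not.

The proof considers profiles in which three candidates $a,b,c$ lead the field and form a majority cycle, with a slight tilt toward $a$ and away from $c$. We first show that a method that often elects $c$ at such profiles must often have ties. So at most of these profiles, every method in $S$ elects $a$ or $b$. We then follow two paths of $O(\sqrt m)$ ballot changes. If neither path contains a safe manipulation, the first shows that all methods in fact elect $a$, and the second carries this agreement to a profile where they must all elect $c$.

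The order of the bound cannot be improved, as the following standard estimate shows (cf.\ \cite{Slinko}).

\begin{fact}\label{Upper} Scoring rules have rare ties, and $\safe_m(S)=O(1/\sqrt m)$ for every finite set $S$ of scoring rules.
\end{fact}

\begin{proof} A scoring rule has a tie, or can have its outcome changed by one voter, only if two candidates' scores differ by at most $2(w_1-w_n)$. Each score difference is a sum of $m$ independent copies of a bounded nonconstant random variable. By the Berry--Esseen theorem, it lies in a given bounded interval with probability $O(1/\sqrt m)$.
\end{proof}

\subsection{Infinite sets and non-monotonic methods}

A voter might know only that some scoring rule will be used, or only that the method satisfies certain axioms. Her uncertainty set is then infinite. In addition, several methods studied in \cite{HP} are not monotonic, and one might hope that their irregular behavior would make manipulation risky. We now extend the lower bound in both directions.

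\begin{definition} A candidate $x$ \textit{survives} in $\bP$ if there is a chain $C=X_0\supsetneq X_1\supsetneq\dots\supsetneq X_l=\{x\}$ with the following property. For each $j<l$ there is a scoring vector under which, in the restriction of $\bP$ to $X_j$, every member of $X_{j+1}$ scores at least as high as every member of $X_j\setminus X_{j+1}$. An \textit{elimination method} is a method that elects only surviving candidates.
\end{definition}

The scoring vector and the number of candidates removed may vary with the round and the profile. So the elimination methods include all scoring rules, \texttt{PluralityWRunoff}, \texttt{Hare}, \texttt{Coombs}, \texttt{Baldwin}, \texttt{StrictNanson}, and \texttt{WeakNanson}, as defined in \cite{HP}, with or without tiebreaking. (Stopping at a majority winner counts as a final round of plurality scoring.)

\begin{definition}[\cite{SC}] A candidate $x$ \textit{defeats} $y$ in $\bP$ if $\Net_\bP(x,y)>0$ and there is no path from $y$ to $x$ along which every margin is at least $\Net_\bP(x,y)$. A method \textit{refines Split Cycle} if it elects only undefeated candidates.
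\end{definition}

For example, Ranked Pairs and Beat Path refine Split Cycle \cite{SC}. The next theorem is proved in Appendix \ref{AppB}.

\begin{theorem}\label{Extension} Let $n\geq 3$, and let $S=S_0\cup S_1$ be nonempty. Suppose $S_0$ is a finite set of anonymous, neutral, monotonic methods with rare ties. Suppose $S_1$ is a set, of any cardinality, of anonymous methods, each of which
\begin{enumerate}
\item[(i)] is $f$ or $f_\ell$ for some anonymous, neutral, responsive $f$ and tiebreaking order $\ell$, or
\item[(ii)] is an elimination method, or
\item[(iii)] refines Split Cycle.
\end{enumerate}
Then $\safe_m(S)\geq\kappa_n/\sqrt m$ for all sufficiently large $m$. If $S_0=\varnothing$, the threshold on $m$ depends only on $n$.
\end{theorem}

This covers every nonempty set of methods from \cite{HP} that omits \texttt{Condorcet} and \texttt{Copeland}. The theorem has no analogue for sure manipulation, since it applies to $\{\texttt{Borda},\texttt{Baldwin}\}$, which eliminates sure manipulation for $n=3$ and $m\geq4$ \cite[Sec.~3.1]{HP}.

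\subsection{Cases where safe manipulation can be eliminated}

\begin{proposition}\label{Independence} Let $n\geq 3$. For each of the four properties in Definition \ref{Axioms}, there is a nonempty finite set $S$ of methods with the other three properties such that $\safe_m(S)=0$ for all $m$.
\end{proposition}

\begin{proof} Without anonymity, take a single dictatorship. In the other three cases, every method elects the Condorcet winner alone if there is one, and otherwise proceeds as follows.
\begin{itemize}
\item Without rare ties: there is one method, which elects all of $C$.
\item Without neutrality: for each $x\in C$ there is a method that elects $\{x\}$.
\item Without monotonicity: for each $j\in\{1,\dots,n\}$ there is a method that elects the candidates whose Borda score equals the $j$th entry in the sorted list of all $n$ Borda scores.
\end{itemize}
The first two kinds of method are monotonic because raising $x$ cannot create a Condorcet winner other than $x$. The third kind has rare ties by the proof of Fact \ref{Upper}. The remaining properties are immediate.

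Choose a method from $S$ uniformly, and then one of its winners uniformly. In each case, the resulting lottery picks the Condorcet winner if there is one and is uniform on $C$ otherwise. A safe manipulation would strictly improve this lottery in the sense of stochastic dominance, which is impossible \cite{PS}. To see this, note that an improvement must replace one Condorcet winner by another whom the voter prefers, unseat a Condorcet winner whom she ranks last, or create one whom she ranks first. Each requires increasing a margin $\Net(x,y)$ where she already ranks $x$ above $y$.
\end{proof}

\section{Expected manipulation and probabilistic social choice}\label{Expected}

Suppose $S$ is finite and the voter's uncertainty is given by a lottery $\nu$ with support $S$. A misreport is a \textit{$\nu$-expected manipulation} if the methods under which it yields a strictly better winning set have greater total probability than those under which it yields a strictly worse one \cite{HP}. The lottery $\nu$ also determines a probabilistic social choice function $F_{S,\nu}$, which draws a method according to $\nu$ and then one of its winners uniformly. A misreport is a \textit{stochastic dominance manipulation} of $F_{S,\nu}$ if it changes the resulting lottery and, for every $j$, does not decrease the probability of electing one of the voter's top $j$ candidates.

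\begin{corollary}\label{Cor} Let $n\geq 3$, let $S$ be a finite set satisfying the hypotheses of Theorem \ref{Main} or Theorem \ref{Extension}, and let $\nu$ have support $S$. For all large $m$, at least a $\kappa_n/\sqrt m$ fraction of $(n,m)$-profiles admit a misreport that is both a $\nu$-expected manipulation and a stochastic dominance manipulation of $F_{S,\nu}$.
\end{corollary}

\begin{proof} A safe manipulation yields a gain with positive probability and a loss with probability zero. Moreover, if $X>_rY$, then the uniform lottery on $X$ strictly stochastically dominates the uniform lottery on $Y$ for $r$. Averaging over $\nu$ preserves strict dominance.
\end{proof}

Brandt and Lederer \cite{BL} construct many anonymous and neutral probabilistic social choice functions that admit no stochastic dominance manipulation. By Corollary \ref{Cor}, none of them can be implemented in large electorates by a fixed lottery over finitely many anonymous, neutral, monotonic methods with rare ties, followed by uniform tiebreaking. This bears on the argument in \cite{HP} that an uncertainty set lets the designer explain the outcome by revealing a deterministic method. If immunity to such manipulation is required, some method in the set must violate one of the four properties.

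\section{Conclusion}\label{Conclusion}

With at least three candidates and many voters, no finite set of anonymous, neutral, monotonic methods with rare ties eliminates safe manipulation. The smallest attainable probability of safe manipulation has order $1/\sqrt m$, which a single publicly announced scoring rule already achieves. Adding the standard elimination methods to the set does not change this.

Our constant $\kappa_n$ is very small, so the results are compatible with the substantial reductions that Holliday and Pacuit found in small elections. It remains open whether $\kappa_n$ can be taken to be inverse polynomial in $n$, or whether uncertainty becomes much more effective as the number of candidates grows. It is also open whether anonymity can be weakened to the requirement that no voter has much influence.

\begin{thebibliography}{99}\small
\bibitem{Barbera} S. Barber\`a (1977): The manipulation of social choice mechanisms that do not leave ``too much'' to chance. \textit{Econometrica} 45.
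\bibitem{BBL} F. Brandt, M. Bullinger \& P. Lederer (2022): On the indecisiveness of Kelly-strategyproof social choice functions. \textit{Journal of Artificial Intelligence Research} 73.
\bibitem{BL} F. Brandt \& P. Lederer (2024): Weak strategyproofness in randomized social choice. arXiv:2412.11977.
\bibitem{DS} J. Duggan \& T. Schwartz (2000): Strategic manipulability without resoluteness or shared beliefs: Gibbard--Satterthwaite generalized. \textit{Social Choice and Welfare} 17.
\bibitem{EE} E. Elkind \& G. Erd\'elyi (2012): Manipulation under voting rule uncertainty. In \textit{Proceedings of AAMAS 2012}.
\bibitem{FKKN} E. Friedgut, G. Kalai, N. Keller \& N. Nisan (2011): A quantitative version of the Gibbard--Satterthwaite theorem for three alternatives. \textit{SIAM Journal on Computing} 40.
\bibitem{Gibbard} A. Gibbard (1973): Manipulation of voting schemes: a general result. \textit{Econometrica} 41.
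\bibitem{HP} W. H. Holliday \& E. Pacuit (2019): Strategic voting under uncertainty about the voting method. In \textit{Proceedings of TARK 2019}. arXiv:1907.09110.
\bibitem{SC} W. H. Holliday \& E. Pacuit (2023): Split Cycle: a new Condorcet-consistent voting method independent of clones and immune to spoilers. \textit{Public Choice} 197.
\bibitem{IKM} M. Isaksson, G. Kindler \& E. Mossel (2012): The geometry of manipulation: a quantitative proof of the Gibbard--Satterthwaite theorem. \textit{Combinatorica} 32.
\bibitem{Kelly} J. S. Kelly (1977): Strategy-proofness and social choice functions without single-valuedness. \textit{Econometrica} 45.
\bibitem{MR} E. Mossel \& M. Z. R\'acz (2015): A quantitative Gibbard--Satterthwaite theorem without neutrality. \textit{Combinatorica} 35.
\bibitem{Swap} R. Noothigattu, S. S. Gaikwad, E. Awad, S. Dsouza, I. Rahwan, P. Ravikumar \& A. D. Procaccia (2018): A voting-based system for ethical decision making. In \textit{Proceedings of AAAI 2018}. Full version: arXiv:1709.06692.
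\bibitem{PS} A. Postlewaite \& D. Schmeidler (1986): Strategic behaviour and a notion of ex ante efficiency in a voting model. \textit{Social Choice and Welfare} 3.
\bibitem{SZ} M. R. Sanver \& W. S. Zwicker (2012): Monotonicity properties and their adaptation to irresolute social choice rules. \textit{Social Choice and Welfare} 39.
\bibitem{Satterthwaite} M. A. Satterthwaite (1975): Strategy-proofness and Arrow's conditions. \textit{Journal of Economic Theory} 10.
\bibitem{Slinko} A. Slinko (2002): On asymptotic strategy-proofness of classical social choice rules. \textit{Theory and Decision} 52.
\bibitem{XC} L. Xia \& V. Conitzer (2008): A sufficient condition for voting rules to be frequently manipulable. In \textit{Proceedings of EC 2008}.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{Main}}\label{AppA}

We prove Theorem \ref{Main} through a series of claims. Some of them include a clause about responsive methods, which is needed only in Appendix \ref{AppB}.

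Let $N=n!$. Since all methods considered are anonymous, we identify a profile with the vector $p\in\mathbb Z_{\geq0}^{L(C)}$ of its ballot counts. We write $[r]$ for the unit vector of a ranking $r$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the $\ell_1$ norm. For $v\in\mathbb R^{L(C)}$ and $X\subseteq C$, the \textit{marginal} $v|_X\in\mathbb R^{L(X)}$ adds up the entries of rankings with the same restriction to $X$. Thus $\|v|_X\|\leq\|v\|$, and $v|_\varnothing$ is the sum of the entries of $v$. The symbols $\lesssim$ and $\gtrsim$ hide positive factors depending only on $n$, and $m$ is assumed large in terms of $n$.

\subsection{Dominating and boosting a candidate}

For distinct $x,y\in C$, let $\tau$ be the transposition of $x$ and $y$, and put
\[\Delta_{xy}(v)=\min\{v(r)-v(\tau r)\mid r\text{ ranks }x\text{ above }y\}.\]
Say that $x$ \textit{dominates} $y$ in $v$ if $\Delta_{xy}(v)\geq 2$. This is a strict form of swap dominance, and the first claim adapts \cite[Lemma 4.4]{Swap}.

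\medskip\noindent\textbf{Claim 1}: Let $f$ be anonymous and neutral, and suppose $x$ dominates $y$ in a profile $p$. If $f$ is monotonic, then $f(p)\neq\{y\}$. If $f$ is responsive, then $y\notin f(p)$.

\begin{proof} The profile $p$ consists of a $\tau$-invariant part together with surplus ballots that rank $x$ above $y$. At least two surplus ballots rank $x$ first and $y$ last. On one of them, raise $y$ to first place. On every other surplus ballot, raise $y$ to immediately below $x$. Call the result $q$.

Now $x$ and $y$ are adjacent on all surplus ballots, so $\tau q$ also arises from $p$ by raising $y$. For both $q$ and $\tau q$, one of the raises takes $y$ from last to first, and we may perform it before the others. So if the claim failed, we would have $f(q)=f(\tau q)=\{y\}$, contrary to neutrality.
\end{proof}

For $x\in C$, define $u_x\in\mathbb Z^{L(C)}$ by $u_x(r)=n+1-2j$, where $j$ is the rank of $x$ in $r$. Then $|u_x(r)|\leq n-1$ and $u_x|_{C\setminus\{x\}}=0$. We will use the following facts, which are immediate from the definitions:
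\begin{gather}
\Delta_{xy}(v+v')\geq\Delta_{xy}(v)+\Delta_{xy}(v'),\qquad \Delta_{xy}(v)\geq-\|v\|,\label{D1}\\
\Delta_{xy}(u_x)=\Delta_{xy}(-u_y)=2,\qquad \Delta_{xy}(-u_x)=\Delta_{xy}(u_y)=-2(n-1).\label{D2}
\end{gather}
Also, $\Delta_{xy}$ vanishes on $\tau$-invariant vectors. These include the multiples of $\mathbf 1$, of $u_x+u_y$, and of $u_{x'}$ for $x'\notin\{x,y\}$.

Call $q$ an \textit{$x$-boost} of $p$ if it arises from $p$ by a sequence of raises of $x$, the first of which takes $x$ from last place to first. In that case $f(q)=\{x\}$ whenever $f$ is monotonic and $f(p)=\{x\}$, or $f$ is responsive and $x\in f(p)$.

\medskip\noindent\textbf{Claim 2}: Let $p,q$ be profiles with the same marginal on $C\setminus\{x\}$. If $q-p=\lambda u_x+e$ with $\|e\|<\lambda$, then $q$ is an $x$-boost of $p$.

\begin{proof} For $\pi\in L(C\setminus\{x\})$ and $1\leq j<n$, count the ballots that restrict to $\pi$ and rank $x$ among the top $j$. The count in $q$ exceeds that in $p$ by at least $\lambda j(n-j)-\|e\|>0$, and hence by at least 1. Taking $j=n-1$ shows that $p$ has a ballot with $x$ last. Raise $x$ to first on that ballot. Each count is then still no larger than the corresponding count in $q$.

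For each $\pi$, list the ballots restricting to $\pi$ in each of the two profiles in order of the rank of $x$. The lists have equal length, and each ballot in the list for $q$ ranks $x$ at least as high as the corresponding ballot in the other list. So further raises produce $q$.
\end{proof}

\subsection{The starting profiles and the two paths}

Fix distinct $a,b,c\in C$, let $D=C\setminus\{a,b,c\}$, and fix $\rho\in L(D)$. If $n=3$, then $\rho$ is the empty ranking. Put
\[s=\lfloor\sqrt m\rfloor,\qquad M=30n(n-1)N,\qquad z=[a\,b\,\rho\,c]+[b\,c\,\rho\,a]+[c\,a\,\rho\,b],\]
\[o=\frac{m-3Ms}{N}\,\mathbf 1+Ms\,z+2Ms\,(u_a+u_b+u_c),\qquad t=15s\,(u_a-u_c).\]
The entries of $o$ sum to $m$. It is invariant under the permutation $\sigma$ that sends $a\mapsto b\mapsto c\mapsto a$ and fixes $D$. The term $Ms\,z$ creates a cycle, the last term of $o$ puts $a,b,c$ ahead of $D$, and $t$ is the tilt. Our starting profiles form the set
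\[B=\{p\in\mathbb Z^{L(C)}\mid \textstyle\sum_r p(r)=m\text{ and }\|p-o-t\|\leq s\}.\]
Call an integer vector $q$ with sum $m$ \textit{balanced} if $\|q-o\|\leq 6s$.

From each $p\in B$ we follow two paths. Each changes one ballot at a time, in an order that does not depend on $p$. The \textit{first path} has three stages:
\begin{enumerate}
\item change $Ms$ ballots from $c\,a\,\rho\,b$ to $a\,c\,\rho\,b$ (raising $a$, with $b$ last);
\item change $Ms$ ballots from $b\,c\,\rho\,a$ to $b\,a\,c\,\rho$ (raising $a$, with $b$ first);
\item change $Ms$ ballots from $a\,c\,\rho\,b$ to $a\,b\,c\,\rho$ (raising $b$, with $a$ first).
\end{enumerate}
Thus it modifies only the $3Ms$ ballots of $Ms\,z$, and it ends at
\[p_1=p-Ms\,z+Ms\big([a\,b\,\rho\,c]+[b\,a\,c\,\rho]+[a\,b\,c\,\rho]\big).\]
The \textit{second path} also starts at $p$. It first changes $Ms$ ballots from $a\,b\,\rho\,c$ to $a\,c\,\rho\,b$. Then, for each ranking $r$, it changes $30ns\,(u_c(r)+n-1)$ ballots from $b\,c\,\rho\,a$ to $r$. These numbers are nonnegative and sum to $Ms$. So the second path ends at
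\[p_2=p-Ms\,z+Ms\big([a\,c\,\rho\,b]+[c\,a\,\rho\,b]\big)+30ns\,\big(u_c+(n-1)\mathbf 1\big).\]
At each step of the second path, $a$ is last on the old ballot or first on the new one.

Let $\Omega$ be the set of integer vectors with sum $m$ whose entries are all within $10nMs$ of $m/N$. It contains $B$, the balanced vectors, both paths, and the vector $p'$ constructed in Claim 4. For large $m$, members of $\Omega$ have positive entries, so all of these are profiles. Stirling's formula and a count of lattice points give
\begin{equation}\label{Prob}
\Pr(q)\gtrsim s^{-(N-1)}\ \text{ for every }q\in\Omega,\qquad |B|\gtrsim s^{N-1},
\end{equation}
where $\Pr(q)$ is the fraction of $(n,m)$-profiles with ballot counts $q$.

\medskip\noindent\textbf{Claim 3}: Let $p\in B$.
\begin{enumerate}
\item[(i)] In every balanced profile, and in every profile on the first path, each of $a,b,c$ dominates every member of $D$.
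\item[(ii)] In $p_1$, $a$ dominates every other candidate.
\item[(iii)] In $p_2$, $c$ dominates every other candidate.
\end{enumerate}

\begin{proof} We add up contributions using (\ref{D1}) and (\ref{D2}). For $x\in\{a,b,c\}$, the value $\Delta_{xy}(u_a+u_b+u_c)$ is $2$ if $y\in D$ and $0$ otherwise.

For (i), let $x\in\{a,b,c\}$ and $y\in D$. The ballots of $Ms\,z$, whether modified or not, contribute at least $-3Ms$. The tilt, if present, contributes at least $-30(n-1)s$. Hence $\Delta_{xy}\geq s(4M-3M-30(n-1)-6)\geq2$.

For (ii), let $y\neq a$. The vector $[a\,b\,\rho\,c]+[b\,a\,c\,\rho]+[a\,b\,c\,\rho]$ has $\Delta_{ay}\geq0$. Indeed, if $y\neq b$, all three rankings put $a$ above $y$. If $y=b$, the first does, and $\tau$ exchanges the other two. Also $\Delta_{ay}(t)\geq30s$. Hence $\Delta_{ay}(p_1)\geq 29s$.

For (iii), let $y\neq c$. The vector $[a\,c\,\rho\,b]+[c\,a\,\rho\,b]$ likewise has $\Delta_{cy}\geq0$, and $\Delta_{cy}(t)\geq-60(n-1)s$. Hence $\Delta_{cy}(p_2)\geq s(60n-60(n-1)-1)=59s$.
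\end{proof}

\subsection{Excluding one member of the cycle}

For $x\in\{a,b,c\}$, let $\type_x(v)$ be the marginal $v|_{D\cup\{x\}}$ with $x$ renamed to a placeholder $*$. It records how $x$ is placed among the candidates in $D$. A type has $N_1=(n-2)!$ entries, and its marginal on $D$ has $N_0=(n-3)!$ entries. Note that $\type_{\sigma x}(\sigma v)=\type_x(v)$, so the three types of $o$ are equal. Note also that $\type_b(t)=0$.

\medskip\noindent\textbf{Claim 4}: If $p\in B$, $q$ is balanced, and $\type_b(p)=\type_b(q)$, then some profile is both a $c$-boost of $p$ and an $a$-boost of $q$.

\begin{proof} Let $e=p-t-q$. Then $\|e\|\leq7s$ and $e|_{D\cup\{b\}}=0$. Let $e'$ be the image of $e$ under the linear map that moves $a$ to last place in every ranking. Then $\|e'\|\leq 7s$, and $e'$ has the same marginal on $C\setminus\{a\}$ as $e$. The marginal of $e'$ on $C\setminus\{c\}$ is obtained from $e|_{D\cup\{b\}}$ by appending $a$ to every ranking, so it is zero.

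Put $p'=p+15s\,u_c-e'$. Then
\[p'-p=15s\,u_c-e'\qquad\text{and}\qquad p'-q=15s\,u_a+(e-e').\]
The first difference has zero marginal on $C\setminus\{c\}$, and the second has zero marginal on $C\setminus\{a\}$. Both error terms have norm at most $14s$, so Claim 2 applies to both.
\end{proof}

\noindent\textbf{Claim 5}: Suppose $p^a,p^b,p^c\in B$ have the same marginal on $D$. Then the balanced profiles $q$ with $\type_x(q)=\type_b(p^x)$ for all $x\in\{a,b,c\}$ form a nonempty set of size $\gtrsim s^{N-3N_1+2N_0}$.

\begin{proof} Start from $q_0=p^b-t$, which is within $s$ of $o$ and has the required $b$-type. For $x\in\{a,c\}$, let $\delta_x=\type_b(p^x)-\type_x(q_0)$. Both terms are within $s$ of the common type of $o$, so $\|\delta_x\|\leq2s$. By hypothesis, $\delta_x$ has zero marginal on $D$.

Turn $\delta_x$ into a vector on $L(C)$ by replacing $*$ with $x$ and appending the other two members of $\{a,b,c\}$ at the bottom of every ranking, in a fixed order. This vector has $x$-type $\delta_x$. Its other two types are zero, because $\delta_x$ has zero marginal on $D$. Adding the two vectors so obtained to $q_0$ gives a profile within $5s$ of $o$ that has the required types.

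We may further add any integer vector of norm at most $s$ in the kernel of the map $v\mapsto(\type_a(v),\type_b(v),\type_c(v))$. The image of this map lies in the space of triples with a common marginal on $D$, which has dimension $3N_1-2N_0$. So the kernel is a rational subspace, independent of $m$, of dimension at least $N-3N_1+2N_0$. This gives the stated count.
\end{proof}

\noindent\textbf{Claim 6}: Let $f$ be anonymous and neutral. If $f$ is monotonic, then $B_f=\{p\in B\mid f(p)=\{c\}\}$ satisfies
\[|B_f|\lesssim \tie_m(f)^{1/3}\,|B|.\]
If $f$ is responsive, then $c\notin f(p)$ for every $p\in B$.

\begin{proof} Suppose $f$ is monotonic, and let $H=\{\type_b(p)\mid p\in B_f\}$. We show that $f$ has a tie at every balanced profile $q$ whose three types all lie in $H$. Suppose instead that $q$ has a unique winner. By Claims 1 and 3(i), the winner is one of $a,b,c$. Applying a power of $\sigma$ keeps $q$ balanced and permutes its types, so by neutrality we may assume $f(q)=\{a\}$. Choose $p\in B_f$ with $\type_b(p)=\type_b(q)$. At the profile given by Claim 4, the winning set is both $\{c\}$ and $\{a\}$, a contradiction.

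We now count these ties. Each entry of a member of $B$ has at most $2s+1$ possible values, and prescribing the $b$-type fixes the sums of $N_1$ disjoint groups of entries. Hence
\[|H|\geq |B_f|/(2s+1)^{N-N_1}.\]
The members of $B$ have at most $(2s+1)^{N_0-1}$ different marginals on $D$. By convexity of the cube, at least $|H|^3/(2s+1)^{2(N_0-1)}$ ordered triples from $H$ therefore have a common marginal on $D$. Claim 5 supplies balanced profiles for each such triple, and different triples give different profiles. So the number of profiles in $\Omega$ at which $f$ has a tie is
\[\gtrsim\ |B_f|^3\,s^{-3(N-N_1)}\,s^{-2(N_0-1)}\,s^{N-3N_1+2N_0}=|B_f|^3\,s^{-2(N-1)}.\]
By (\ref{Prob}), it follows that $\tie_m(f)\gtrsim(|B_f|/s^{N-1})^3\gtrsim(|B_f|/|B|)^3$.

Now suppose $f$ is responsive and $p\in B$. Claim 5 gives a balanced $q$ all of whose types equal $\type_b(p)$. By Claims 1 and 3(i), $f(q)\subseteq\{a,b,c\}$, so after applying a power of $\sigma$ we may assume $a\in f(q)$. Then the profile given by Claim 4 has winning set $\{a\}$. Since it is a $c$-boost of $p$, we have $c\notin f(p)$.
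\end{proof}

\subsection{Finding and counting the manipulations}

Call a method $f$ \textit{tame} at $p\in B$ if $f(p_1)=\{a\}$, $f(p_2)=\{c\}$, and at least one of the following holds:
\begin{enumerate}
\item[(T1)] $f$ is monotonic and $f(p)$ is $\{a\}$ or $\{b\}$;
\item[(T2)] $f$ is responsive and $f(p)\subseteq\{a,b\}$;
\item[(T3)] $f$ elects $\{a\}$ at every profile on the first path from $p$.
\end{enumerate}

\noindent\textbf{Claim 7}: Let $S$ be a nonempty set of anonymous methods, all tame at $p$. Then some profile on one of the two paths from $p$ witnesses safe manipulability for $S$.

\begin{proof} Suppose some winning set changes along the first path, and let $q\to q'$ be the first step at which this happens. Then $f(q)=f(p)$ for all $f\in S$. The step raises a candidate $x\in\{a,b\}$ on a ballot where the other candidate $y\in\{a,b\}$ stays last or stays first. By (T1)--(T3), every method $f$ whose winning set changes satisfies
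\[f(q)=\{y\},\qquad\text{or}\qquad f(q)=\{x,y\}\text{ and }f(q')=\{x\}.\]
If $y$ is last, each such change is a strict improvement according to the old ballot. So $q\to q'$ is a safe manipulation. If $y$ is first, each such change is a strict worsening according to the new ballot. So $q'\to q$ is a safe manipulation.

If no winning set changes along the first path, then $f(p)=f(p_1)=\{a\}$ for all $f\in S$. Since $f(p_2)=\{c\}$, some winning set changes along the second path. Apply Lemma \ref{Consensus} to the first step at which this happens.
\end{proof}

\noindent\textbf{Claim 8}: There is a constant $\kappa_n>0$ such that, if $S$ is a nonempty set of anonymous methods that are all tame at $p$ for at least half of the $p\in B$, then $\safe_m(S)\geq\kappa_n/\sqrt m$.

\begin{proof} The two paths from $p$ consist of the profiles $p+v$, where $v$ ranges over a set of at most $5Ms+1$ vectors that does not depend on $p$. So any given profile lies on the paths from at most $5Ms+1$ members of $B$. By Claim 7, at least $|B|/(2(5Ms+1))$ members of $\Omega$ witness safe manipulability. By (\ref{Prob}), their total probability is $\gtrsim1/s\geq1/\sqrt m$.
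\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}] Let $f\in S$ and $p\in B\setminus B_f$. If $f$ has no tie at $p$, $p_1$, or $p_2$, then Claims 1 and 3 show that $f$ is tame at $p$, by way of (T1). By (\ref{Prob}), $f$ has a tie at $\lesssim\tie_m(f)\,|B|$ members of $\Omega$, and the maps $p\mapsto p_1$ and $p\mapsto p_2$ are injective. Together with Claim 6, this shows that the proportion of $p\in B$ at which some member of $S$ is not tame is
\begin{equation}\label{Untame}
\lesssim\ \sum_{f\in S}\tie_m(f)^{1/3}.
\end{equation}
Since $S$ is finite and its members have rare ties, this proportion is at most $1/2$ for all large $m$. Claim 8 completes the proof.
\end{proof}

\section{Proof of Theorem \ref{Extension}}\label{AppB}

We keep the notation of Appendix \ref{AppA}.

\begin{proof} We show that every member of $S_1$ is tame at every $p\in B$. The theorem then follows from Claim 8 and the bound (\ref{Untame}) applied to $S_0$. If $S_0=\varnothing$, no condition on $m$ is needed beyond its being large in terms of $n$.

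\textbf{Case (i).} Let $f$ be anonymous, neutral, and responsive. By Claims 1, 3, and 6, we have $f(p_1)=\{a\}$, $f(p_2)=\{c\}$, and $f(p)\subseteq\{a,b\}$. So $f$ is tame by (T2). Condition (i) of responsiveness makes each $f_\ell$ monotonic, so $f_\ell$ is tame by (T1).

For the other two cases, we need two observations. First, if $x$ dominates $y$ in a vector $v$, then $x$ strictly outscores $y$ in $v|_X$, for every $X\supseteq\{x,y\}$ and every scoring vector. Indeed, pair each ranking $r$ that has $x$ above $y$ with $\tau r$. The score difference is then a sum of terms $(v(r)-v(\tau r))(w_i-w_j)$, where $i<j$ are the ranks of $x$ and $y$ in the restriction of $r$ to $X$. All terms are nonnegative, and those with $x$ first and $y$ last are positive. Taking $X=\{x,y\}$ shows that $x$ also has a positive margin over $y$.

Second, every profile on the first path is the sum of the \textit{fixed part} $p-Ms\,z$ and a \textit{moving part} of $3Ms$ ballots. By (\ref{D1}) and (\ref{D2}), each of $\Delta_{ab}$, $\Delta_{bc}$, and $\Delta_{ac}$ is at least $29s$ on the fixed part. So in the fixed part, $a$ dominates $b$ and $c$, and $b$ dominates $c$.

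\textbf{Case (ii).} In $p_2$, candidate $c$ dominates all others. So $c$ is never eliminated and is the only survivor.

Now take a profile on the first path, a set $X$ with $a\in X$ and $|X|=k\geq2$, and a scoring vector $w_1,\dots,w_k$. By Claim 3(i), $a$ strictly outscores every member of $X\cap D$. We compare $a$, $b$, and $c$ in two situations.
\begin{itemize}
\item Suppose $b,c\in X$. Initially, the moving part gives equal scores to $a$, $b$, and $c$. No step increases the score of $c$ or decreases that of $a$ or $b$. The score of $b$ changes only in stage 3, where it increases by at most $Ms(w_2-w_k)$ in total. By then, stage 2 has increased the score of $a$ by that full amount. Adding the fixed part, we find that $a$ strictly outscores $b$, and $b$ strictly outscores $c$.
\item Suppose $b\in X$ and $c\notin X$. Initially, the moving part gives $a$ the score $Ms(2w_1+w_k)$ and $b$ the score $Ms(w_1+w_2+w_k)$. Stage 1 changes neither score, and stages 2 and 3 act as before. Adding the fixed part, we find that $a$ strictly outscores $b$.
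\end{itemize}
By induction, every set in an elimination chain contains $a$, and contains $b$ if it contains $c$. Hence $a$ is the only survivor, and every elimination method is tame by (T3).

\textbf{Case (iii).} In $p_2$, candidate $c$ is the Condorcet winner and so defeats all others.

Now take a profile on the first path. By Claim 3(i), each of $a,b,c$ has a positive margin over each member of $D$. So no path of positive margins leads from $D$ into $\{a,b,c\}$, and $a$ defeats every member of $D$. The moving part initially contributes $Ms$ to each of $\Net(a,b)$, $\Net(b,c)$, and $\Net(c,a)$. No step decreases the first two or increases the third. Adding the fixed part gives
\[\Net(a,b)>Ms,\qquad \Net(b,c)>Ms,\qquad \Net(c,a)<Ms.\]
Any path of positive margins from $b$ to $a$, or from $c$ to $b$, stays within $\{a,b,c\}$ and uses the edge from $c$ to $a$. Hence $a$ defeats $b$, and $b$ defeats $c$. So every refinement of Split Cycle elects $\{a\}$ along the first path and is tame by (T3).
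\end{proof}

\end{document}
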